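# How Simply Can Two Unsupervised Learners Achieve PAC Separation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg introduced a form of PAC learning in which each label class goes to a separate learner, and an input receives the label of the learner that scores it higher. His main general theorem says that, when the input distribution is known, every class that is PAC-learnable with uniform misclassification noise can be learned in this way, even from noisy data. We give a short, self-contained proof. Each learner finds a set on which its own data is over-represented and bids the amount of the excess. The higher bid decides the classification, and a high bid certifies an accurate set.

The original statement needs a qualification when the data is noisy, the class priors are concealed, and one class is extremely rare. We show that no algorithm can handle these instances. Our proof covers all the others, and covers these too given one bit about the priors. We also give short proofs of Goldberg's results on monomials, intervals, rectangles and linear separators.

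## 1 Introduction

Many classifiers are built one class at a time. A *discriminant function* is fitted to the examples of each label, and a new input is labeled by comparing the values of these functions. Goldberg [4] asked when this method can meet Valiant's PAC criterion [9]. The difficulty is that the two functions must be comparable, although neither learner sees the other's data.

The main general result of [4], its Theorem 2, obtains such functions from any noise-tolerant PAC algorithm when the input distribution is known. Each learner mixes its examples with examples from that distribution, so as to imitate a noisy labeled source. The proof then has three steps.

1. Two noise rates are computed as rational functions of a parameter, and shown to agree at some value.
2. That value is located by testing hypotheses for consistency with uniform noise.
3. Error bounds are transferred from the artificial distribution to the true one, with separate cases for very small and very large targets.

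The journal version [5] also treats learners with access to unlabeled data.

### 1.1 Main Results and Earlier Work

We keep Goldberg's idea of imitating a noisy source. Our labeling rule is affine in its parameter, so the first step amounts to taking a midpoint. The other two steps are replaced by a single statistic, the *advantage* of a set. It selects the hypothesis, bounds its error, and serves as the score. The proof uses no external result beyond Hoeffding's inequality, and with concealed priors it bounds the error on each class separately.

The closest earlier argument is Blum and Mitchell's reduction from class-dependent noise to uniform noise [2]; see also Ralaivola, Denis and Magnan [8]. Equalizing noise rates by random relabeling, guessing the unknown parameter, and selecting by what we call the advantage all occur in [2]. Identity (2) below is theirs in different notation, and also appears in Menon et al. [7]. PAC learning from one class together with unlabeled data goes back to Denis [3].

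Our addition is to use the measured advantage as the magnitude of the score. Neither learner then has to estimate the weight of its class or decide whether it has succeeded, since a learner with a poor hypothesis is outbid.

Section 2 contains the whole proof. Section 3 is independent of it and treats the four concrete problems of [4]. Theorems 1 and 3 of [4] already have short proofs, and we neither use nor reprove them.

### 1.2 The Learning Framework

Let $D$ be a distribution on a domain $X$, and let $T\subseteq X$ be a target from a class $\mathcal C$. Put $t=D(T)$, and assume $0<t<1$ unless stated otherwise. Write $D^+$ and $D^-$ for $D$ conditioned on $T$ and on $X\setminus T$. Labels are flipped independently with probability $\nu\le\nu_0<\frac12$, where only $\nu_0$ is known.

Learner $A$ samples from $P_A$, the distribution of an input given that its noisy label is positive. Learner $B$ samples from the corresponding distribution $P_B$ for the negative label. They run the same algorithm, do not communicate, and are not told which label they have. As in [4], they output score functions $f_A$ and $f_B$. The higher score determines the label, and ties are broken at random. When $D$ is known, we use only the ability to sample from it.

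The class $\mathcal C$ is *PAC-learnable with uniform misclassification noise* [1] if there is an algorithm $L$ with the following property. Given $\eta>0$ and a bound $\nu'<\frac12$ on the noise rate, $L$ achieves error at most $\eta$ with probability at least $\frac23$, for every input distribution and every target in $\mathcal C$. Its running time is polynomial in $1/\eta$ and $1/(1-2\nu')$. We enforce this time bound on all inputs, with default output $\emptyset$. Polynomial dependence on the sizes of inputs and concepts is left implicit.

We also let $L$ begin by tossing a coin. On tails it flips all labels and complements its output. It then succeeds with probability at least $\frac13$ on members of $\mathcal C$ and on their complements.

### 1.3 Notation

Let $E$ be the set of inputs on which the correct learner does not have the strictly higher score. The error of the classifier is at most $D(E)\le D^+(E)+D^-(E)$. A learner *rejects* an input by scoring it $-\infty$.

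The positive noisy label has probability $q=\nu+(1-2\nu)t$, and $D=qP_A+(1-q)P_B$. Both sources are mixtures of $D^+$ and $D^-$, so their variation distance is

$$\kappa=P_A(T)-P_B(T)=\frac{(1-\nu)t}{q}-\frac{\nu t}{1-q}=\frac{(1-2\nu)\,t(1-t)}{q(1-q)}.$$

In particular,

$$\kappa=1\ \text{ if }\nu=0,\qquad\text{and always}\qquad \kappa\ge 2(1-2\nu_0)\min(t,1-t).\tag{1}$$

## 2 General Results

**Theorem 1.** *Let $\mathcal C$ be PAC-learnable with uniform misclassification noise, let both learners know $D$, and let $\epsilon,\delta\in(0,1)$.*

*(a) Suppose the class priors are concealed. Given $\kappa_0$ with $0<\kappa_0\le\kappa$, the learners achieve $D^+(E)+D^-(E)\le\epsilon$ with probability at least $1-\delta$, in time polynomial in $1/\epsilon$, $1/\kappa_0$ and $\log(1/\delta)$.*

*(b) Suppose each learner is told whether its label is the more frequent one, with either label designated if $q=\frac12$. Then for every $D$ and $T$ they achieve $D(E)\le\epsilon$ with probability at least $1-\delta$, in time polynomial in $1/\epsilon$, $1/(1-2\nu_0)$ and $\log(1/\delta)$.*

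By (1), part (a) is fully polynomial for all targets when there is no noise, and for all targets with $\epsilon\le t\le1-\epsilon$ when there is noise. Proposition 1 below shows that its dependence on $\kappa$ cannot be avoided on any instance.

Consider one learner. Let $P$ be its source and $U$ its class, so $U=T$ for $A$ and $U=X\setminus T$ for $B$. For $H\subseteq X$ define

$$\operatorname{adv}(H)=P(H)-D(H),\qquad e(H)=D^+(H\triangle U)+D^-(H\triangle U),$$

and put $\alpha=\operatorname{adv}(U)$. The two learners have $\alpha_A=(1-q)\kappa$ and $\alpha_B=q\kappa$, so $\alpha_A+\alpha_B=\kappa$. Both $P$ and $D$ are mixtures of $D(\cdot\mid U)$ and $D(\cdot\mid X\setminus U)$, with weights that differ by $\alpha$. Hence

$$\operatorname{adv}(H)=\alpha\,\bigl(1-e(H)\bigr).\tag{2}$$

**The Algorithm.** The algorithm has one parameter $\eta\in(0,1)$. Run $L$ always with accuracy $\eta$ and noise bound $\frac12-\frac\eta4$, and let $m$ bound the number of examples it uses.

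1. Repeat the following trial $R=\lceil18m\ln(4/\delta)\rceil$ times. Choose $\theta$ uniformly from $\{\frac1{3m},\frac2{3m},\dots,1\}$, and run $L$ on examples generated as follows. Toss a fair coin $y\in\{0,1\}$, draw $x$ from $P$ if $y=1$ and from $D$ otherwise, and label $x$ positive with probability $(y+\theta)/2$.
2. Estimate the advantages of the $R$ hypotheses and of $\emptyset$, using $\lceil2\eta^{-2}\ln(8R/\delta)\rceil$ fresh examples from each of $P$ and $D$. Let $H$ have the largest estimate. Call this estimate the *bid* $w$, and note that $w\ge0$.
3. Give score $w$ to points in $H$ and score $-w$ to all other points.

**Lemma 1.** *With probability at least $1-\delta/2$,*

$$w\ge\alpha-3\eta\qquad\text{and}\qquad w\,e(H)\le6\eta .$$

*Proof.* We first show that, with probability at least $1-\delta/4$, some candidate has advantage at least $\alpha-2\eta$. The empty set qualifies unless $\alpha>2\eta$, so assume this.

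The inputs given to $L$ have distribution $M=(P+D)/2$. The probability that $y=1$, given $x$, is

$$a=\frac12+\frac{\alpha}{4M(U)}\ \text{ on }U,\qquad b=\frac12-\frac{\alpha}{4M(X\setminus U)}\ \text{ off }U.$$

So the label is positive with probability $(a+\theta)/2$ on $U$ and $(b+\theta)/2$ off $U$. At $\theta^*=1-(a+b)/2\in[0,1]$, these probabilities are $\frac12\pm\frac{a-b}4$. This is uniform noise, and its rate is at most $\frac12-\frac\eta4$ because $a-b\ge\alpha/2>\eta$. At $\theta^*$, therefore, $L$ returns with probability at least $\frac13$ a set $G$ with $M(G\triangle U)\le\eta$. For such a set,

$$\operatorname{adv}(G)\ge\alpha-2M(G\triangle U)\ge\alpha-2\eta .$$

With probability at least $\frac1{3m}$, a trial has $|\theta-\theta^*|\le\frac1{3m}$. It can then be coupled with a run at $\theta^*$ so that each of the $m$ labels differs with probability at most $\frac1{6m}$. Each trial thus succeeds with probability at least $\frac1{3m}(\frac13-\frac16)=\frac1{18m}$, and all $R$ fail with probability at most $\delta/4$.

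By Hoeffding's inequality, all estimates are accurate to within $\eta$, except with probability $\delta/4$. When both good events hold, (2) gives

$$\alpha-3\eta\ \le\ w\ \le\ \alpha-\alpha\,e(H)+\eta .$$

Hence $\alpha\,e(H)\le4\eta$ and $w\le\alpha+\eta$. Since $e(H)\le2$, we get $w\,e(H)\le6\eta$. ◊

**Proof of Theorem 1.** Assume that the conclusions of Lemma 1 hold for both learners. Consider the correct learner's score at $x$ minus the other learner's score. Each learner contributes $+w$ to this difference if its set is right about $x$, and $-w$ otherwise. So if the highest bid $W$ is positive, *every point of $E$ lies in $H\triangle U$ for a learner that bids $W$.*

(a) Take $\eta=\epsilon\kappa_0/30$. Since $\alpha_A+\alpha_B=\kappa$, we have $W\ge\kappa/2-3\eta\ge2\kappa_0/5$. At most two learners bid $W$, so

$$D^+(E)+D^-(E)\le 12\eta/W\le\epsilon .$$

(b) Take $\tau=\epsilon(1-2\nu_0)/4$ and $\eta=\epsilon\tau/12$. If the learner with the more frequent label has $w<\tau$, it replaces $(H,w)$ by the *reserve bid* $(X,\tau)$. Now $W\ge\tau$, and it suffices to show that each highest bidder has $D(H\triangle U)\le\epsilon/2$.

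For an ordinary bid, this follows from $e(H)\le6\eta/\tau=\epsilon/2$. If the reserve bid is highest, both original bids were at most $\tau$, so $\kappa\le2\tau+6\eta\le4\tau$. By (1), the smaller class has mass at most $\epsilon/2$. Since $q-\frac12=(1-2\nu)(t-\frac12)$, the reserve bidder has the larger class, and so $D(X\setminus U)\le\epsilon/2$. ◊

When $\nu>0$, the sources are also defined for $t\in\{0,1\}$, and (b) remains true. In that case $P=D$, so the original bids are at most $\eta$ by the same Hoeffding bound. The reserve bid wins and has error zero.

Theorem 2 of [4] is stated without reference to $\kappa$ or to the priors. The next result shows that one of the two is needed.

**Proposition 1.** *Fix any $D$, $T$ and $\nu$, and conceal the priors. Suppose an algorithm uses at most $s$ examples from each learner's source and has error below $\frac12$ with probability at least $\frac34$. Then $s\ge1/(4\kappa)$, even if the algorithm knows $D$ and $\nu$ exactly.*

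*Proof.* Feed both learners from $P_A$. The pairs $(f_A,f_B)$ and $(f_B,f_A)$ then have the same distribution, and the errors of their classifiers sum to 1. So the error is below $\frac12$ with probability at most $\frac12$. Restoring $P_B$ as the source of $B$ changes this probability by at most $s\kappa$. ◊

For example, monomials are learnable with uniform noise [1]. Yet the conjunction of all $n$ variables, under the uniform distribution with $\nu=\frac14$, has $\kappa<3\cdot2^{-n}$.

Conversely, suppose some algorithm with concealed priors solves a family of instances, with polynomial sample bound $s$ at $\epsilon=\delta=\frac14$. Then Theorem 1(a), with $\kappa_0=1/(4s)$, solves the whole family in polynomial time. Thus part (a) proves the original assertion wherever it is true.

## 3 Concrete Learning Problems

In this section there is no noise, $D$ is unknown, and the priors are concealed. We bound the probability, over the training data and a fresh point $x$ from either class, that $x\in E$. Each bound can be made at most $\epsilon\delta/2$ with polynomial time and sample size. Markov's inequality then gives $D^+(E)+D^-(E)\le\epsilon$ with probability at least $1-\delta$. We do not try to match the particular sample sizes of [4].

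We use the standard *leave-one-out* argument (see [6]). If among any $N+1$ points at most $r$ are bad relative to the other $N$, then a fresh point is bad relative to a sample of size $N$ with probability at most $r/(N+1)$.

The interval score below, and the ideas of local rectangular cells and of a polygon around the convex hull, come from [4]. Our monomial score is related to a score based on summed attribute frequencies, which we recall from [5] but have not checked against its text.

### 3.1 Monomials

Let $T$ be a monomial and $D$ a product distribution on $\{0,1\}^n$. Unlike [4], we need neither the class priors nor a test for independence.

**The Algorithm.** Draw $N$ examples, and reject all points outside the smallest subcube containing them. Let $V$ be the expected Hamming distance between two independent examples from the learner's source, and put $\lambda=N^{-2}$. From fresh pairs, compute an estimate $\hat V$ that is within $\lambda$ of $V$ with probability at least $1-\lambda$. Give score $-\hat V$ to the whole subcube.

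**Proving That the Algorithm is PAC.** In each coordinate, at most two of $N+1$ points differ from all the others. So a learner rejects a fresh point of its own class with probability at most $2n/(N+1)$. The subcube of $A$ lies in $T$, so $A$ rejects every negative point.

For positive points, note that a variable absent from the monomial has the same distribution in both classes, while the variables in the monomial are constant on $T$. Hence $d=V_B-V_A$ is the expected distance between two negative examples on the variables of the monomial.

If $d>2\lambda$, then $-\hat V_A>-\hat V_B$ except with probability $2\lambda$. If $d\le2\lambda$, then except with probability $2N\lambda$ all $N$ examples of $B$ agree with the first on those variables. That example violates a literal, so $B$ rejects all of $T$. In either case the failure probability is at most $2n/(N+1)+2/N$. ◊

### 3.2 Unions of Intervals

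The three geometric results share one lemma. A list of $k$ real numbers, called *marks*, divides the line into at most $2k+1$ *pieces*: the marks themselves and the open gaps, two of which are unbounded. Let $g(\xi)$ be the length of the piece containing $\xi$.

Say that $\xi$ is *enclosed* in an interval $I$ if its piece lies in a compact subinterval of $I$. In that case $g(\xi)$ is finite, is at most $|I|$, and is strictly less than the length of any open interval containing $I$.

**Lemma 2.** *Let $\xi$ and the $k$ marks be independent and identically distributed. For a fixed interval $I$, the probability that $\xi$ lies in $I$ but is not enclosed in $I$ is at most $2/(k+1)$.*

*Proof.* Such a $\xi$ is strictly least or strictly greatest among those of the $k+1$ values that lie in $I$. At most two of the values have this property. ◊

Let $T$ be a union of $r$ intervals. Each learner uses $k$ examples as marks and gives score $-g(x)$. Each class is a union of at most $r+1$ intervals, and each of these lies within an open gap of the other learner. A point enclosed in its interval by its own learner's marks is therefore classified correctly. The failure probability is at most $2(r+1)/(k+1)$.

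### 3.3 Rectangles of Bounded Aspect Ratio

Let $T=T_1\times T_2$ be a closed axis-parallel rectangle whose side lengths lie between $s>0$ and $\rho s$. The learners know only $\rho$.

**The Algorithm.** Use the coordinates of $k$ examples as marks on the two axes. Products of pieces form at most $(2k+1)^2$ *cells*. Draw $N$ more examples. If $x$ lies in the bounding box of those that fall in its cell, its score is minus the sum of the cell's width and height. Otherwise reject $x$.

**Proving That the Algorithm is PAC.** A bounding box is determined by at most four points. By leave-one-out, and Lemma 2 with $I=\mathbf R$ on each axis, a learner gives a fresh point of its own class a finite score except with probability

$$\beta=\frac{4(2k+1)^2}{N+1}+\frac4{k+1}.$$

The boxes of $A$ lie in $T$, so $A$ rejects every negative point.

For a positive point $x$, fix the data of $B$. On each axis $j$, list the pieces of $B$ that contain an endpoint of $T_j$. Also list at most $2\rho+1$ intervals, each shorter than $s/2$, that cover $T_j$. By Lemma 2, except with probability $(8\rho+12)/(k+1)$, the marks of $A$ enclose each $x_j$ in every listed interval containing it. In that event, if $A$ does not reject $x$, then $f_A(x)>-s$.

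Suppose that nevertheless $f_B(x)\ge f_A(x)$, and let $I_1\times I_2$ be the cell of $B$ containing $x$. Then $|I_1|+|I_2|<s$. If $I_1$ contained no endpoint of $T_1$, it would lie inside $T_1$. Since $B$ does not reject $x$, the cell would then hold negative examples both above and below $T$, giving $|I_2|\ge s$. So $I_1$ is listed, and likewise $I_2$.

The cell contains both $x$ and a negative example, so at least one $I_j$ is an open gap. The cell of $A$ is therefore no longer on either axis and strictly shorter on one. This contradicts $f_B(x)\ge f_A(x)$. The failure probability is at most $\beta+(8\rho+12)/(k+1)$. ◊

### 3.4 Linear Separators in the Plane

**The Algorithm.** Use the first coordinates of $k$ examples as marks, and draw a vertical line at each mark. Draw $N$ more examples, and let $Q$ be the convex hull of all $k+N$. Each marked line meets $Q$ in a segment, possibly a point. At each endpoint $u$ of such a segment, form the convex cone

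$$K_u=\{u+\lambda(z-u):z\in Q,\ \lambda\ge0\}\supseteq Q.$$

Give $x$ the score $-g(x_1)$ if it lies in all these cones, and reject it otherwise.

**Proving That the Algorithm is PAC.** Each endpoint and its cone are determined by at most three examples. For a vertex of $Q$, take it and its neighbors. For a point inside an edge, take the ends of the edge and one example off its line, if there is one. Deleting any of the later examples other than these at most $6k$ changes no cone. By leave-one-out, and Lemma 2 with $I=\mathbf R$, a learner gives a fresh point of its own class a finite score except with probability $6k/(N+1)+2/(k+1)$.

By symmetry, take $x$ positive and fix the data of $B$, with hull $Q$. Choose a linear function $\phi$ that is larger at every positive point than at every negative point, and let $v$ maximize $\phi$ on $Q$. We claim that $B$ rejects $x$ if one of its marked lines $\ell$ meets the segment $[v,x]$, say at $y$.

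- If $y=v$, some endpoint $u$ of $Q\cap\ell$ also maximizes $\phi$ on $Q$. Then $\phi\le\phi(v)<\phi(x)$ throughout $K_u$, so $x\notin K_u$.
- If $y\ne v$, then $\phi(y)>\phi(v)$, so $y\notin Q$. Let $u$ be the endpoint of $Q\cap\ell$ nearest to $y$. The ray from $u$ through $y$ meets $Q$ only at $u$, so $y\notin K_u$. Since $K_u$ is convex and contains $v$, it excludes $x$.

So any positive point that $B$ does not reject has its first coordinate in the same open gap of $B$ as $v_1$. By Lemma 2, the probability that $x_1$ lies in this gap without $A$ having a strictly shorter piece is at most $2/(k+1)$. The total failure probability is at most $6k/(N+1)+4/(k+1)$. ◊

## 4 Conclusion and Open Problems

A known input distribution gives the two learners a common scale. Each measures how far its own data departs from that distribution, and the larger measurement identifies a hypothesis that can be trusted. With noise and concealed priors, this works in polynomial time on every instance where polynomially many examples could suffice.

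For an unknown distribution, Section 3 finds a common scale separately for each problem. These arguments do not answer Goldberg's question of whether every PAC-learnable class can be learned by two unsupervised learners, nor its special case of monomials under arbitrary distributions.
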